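# A Nonparametric Regression Estimator Bias Corrected for an Unknown Differential Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a uniform design, the $h^4$ bias term of the regression estimator of Yao (2012) has the form $-h^4p(D)m$, where $D=d/dx$ and $p$ is one particular monic quartic. We construct an estimator that behaves, up to a constant, as if the best $p$ were known. Let $m$ be bounded, let the errors have bounded conditional variance, and let the design density be positive and Hölder continuous at an interior point. The mean squared error there is of order at most $h^8\Lambda^2+1/(nh)$, where $\Lambda$ is the smallest local size of $p(D)m$ over all real monic quartics with roots in a given disc. There is no logarithmic factor. For $h\asymp n^{-1/9}$ the radius of the disc may be $\exp(n^{1/9-\epsilon})$, for any $\epsilon>0$. In the Gaussian model the exponent $1/9$ cannot be raised, and no linear smoother is uniformly consistent once the radius reaches $n$. If the errors have more than two moments, a variant also has a variance constant below Yao's for a fixed smooth model.

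**Key Words:** Bias reduction, Differential inequality, Minimax rate, Nonlinear smoother, Random design.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from
$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad \operatorname{Var}(\varepsilon\mid X)=\sigma^2(X),$$
and let $f$ be the density of the real predictor $X$. We wish to estimate $m(x_0)$. An estimator is called a linear smoother if it can be written as
$$\sum_{i=1}^nW_i(x_0,X_1,\dots,X_n)Y_i. \tag{1.1}$$

Yao (2012), building on Chung and Lindsay (2011), proposed an estimator outside this class. His Theorem 2.1 assumes that $m$, $f$ and $\sigma$ have five derivatives and that $m(x_0)f(x_0)\ne0$. It gives a bias of order $h^4$ and an asymptotic variance of about $0.2875\,\sigma^2(x_0)/\{nhf(x_0)\}$. When $f$ is constant near $x_0$, his leading bias term can be rewritten as
$$-h^4\{p(D)m\}(x_0),\qquad p(z)=z^4-(\log|m|)'(x_0)\,z^3-(\log|m|)''(x_0)\,z^2. \tag{1.2}$$
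Local cubic regression has a leading bias of the same form with $p(z)=z^4$ (Ruppert and Wand, 1994). The nonlinearity of Yao's estimator therefore lets the regression function select an operator.

We show that the operator can be selected in the best possible way, at the cost of a constant factor only. The new estimator has bias $O(h^4)$ and variance $O\{1/(nh)\}$, for $h\asymp n^{-1/9}$, uniformly over bounded functions that satisfy $|p(D)m|\le L$ for *some* unknown real monic quartic $p$. The roots of $p$ may be as large as $\exp(n^{1/9-\epsilon})$. The errors need only a bounded conditional variance, and $f$ need only be positive and Hölder continuous at $x_0$. The class contains oscillations far more rapid than the spacing of the design. The result extends to operators of any order and to sums of several components.

Other bias reductions include multiplicative correction (Linton and Nielsen, 1994), data sharpening (Choi, Hall and Rousson, 2000), local parametric fitting (Gozalo and Linton, 2000) and iterated residual smoothing (Cornillon, Hengartner and Matzner-Løber, 2014). Recently Young, Shah and Samworth (2026) lowered the variance constant for non-Gaussian errors. These works assume conventional smoothness of $m$. Over a convex class in Gaussian white noise, affine estimators already give the best trade-off between bias and variance (Low, 1995). Our class is not convex, which is why a nonlinear smoother can improve the rate.

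The closest work is that of Goldenshluger and Nemirovski (1997), who introduced estimation under an unknown differential inequality. It was developed by Juditsky and Nemirovski (2009), Harchaoui et al. (2015) and Ostrovskii (2024). These papers use equispaced observations with Gaussian noise, admit complex operators, and have logarithmic factors in their risk bounds. Chen et al. (2016) recover sparse Fourier signals in an integrated norm from randomly placed samples. To our knowledge, it has not been shown before that the logarithm can be removed for real operators, or that the classical pointwise rate is attainable over these classes under an unknown random design.

Section 2 defines the estimator and states the upper bounds. Section 3 gives lower bounds, and Section 4 discusses limitations. The conditions and proofs are in the appendix.

## 2 New nonparametric regression estimator

Fix an order $k\ge1$, a number of components $r\ge1$ and an exponent $\theta\in[0,1/2)$. The case described in the introduction is $k=4$, $r=1$, $\theta=0$. The tuning parameters are a bandwidth $h$, a radius $\Omega>0$, and a power of two $\ell\geq 1$. Put $M=2rk$, $J=\lceil\log n\rceil$ and
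$$I_j=[x_0-jM\ell h,\;x_0+jM\ell h],\qquad I=I_{J+1}.$$

Let $\mathcal P$ be the set of real monic polynomials of degree $k$ whose roots $\lambda_1,\dots,\lambda_k$ have modulus at most $\Omega$. Write $w(p)=\prod_j(1+h|\lambda_j|)^\theta\ge1$. We measure the roughness of $m$ by
$$\Lambda(m)=\inf\sum_{i=1}^r\frac{\|p_i(D)m_i\|_{L^\infty(I)}}{w(p_i)}. \tag{2.1}$$
The infimum is over all $p_1,\dots,p_r\in\mathcal P$ and all decompositions $m=m_1+\dots+m_r$ on $I$ into real functions with Lipschitz derivatives of order $k-1$.

For a complex number $z$, define
$$H(z)=\min\left\{\ell,\;2^{\lceil(1-2\theta)\log_2(1+|z|)\rceil}\right\},\qquad \psi_z(u)=\frac{e^{zu}}{H(z)}\,1\{u\in E_z\}, \tag{2.2}$$
where $E_z=[-H(z),0]$ if $\operatorname{Re}z\ge0$, and $E_z=[0,H(z)]$ otherwise. Then $|e^{zu}|\le1$ on $E_z$, and convolution with $\psi_z$ leaves the function $e^{zu}$ unchanged.

Let $\delta_0$ be the unit mass at zero. For $P=(p_1,\dots,p_r)\in\mathcal P^r$, let $R_P$ be the convolution of the $rk$ measures $\delta_0-\psi_{h\lambda}$, where $\lambda$ runs through the roots of $p_1\cdots p_r$ with multiplicity. Set
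$$K^{PP'}=\delta_0-R_P*R_{P'},\qquad K_h^{PP'}(x)=h^{-1}K^{PP'}(x/h). \tag{2.3}$$
The kernel $K^{PP'}$ is a bounded real function supported in $[-M\ell,M\ell]$, and it is symmetric in $P$ and $P'$. Multiplying annihilating filters in this way is a device of the literature on differential inequalities; see Juditsky and Nemirovski (2009). The new feature is that the filter length $H(z)$ grows with the root.

Take disjoint subsamples $S_0,S_1,\dots,S_J$ of sizes $n_0=\lfloor n/J\rfloor$ and $n_j=\lfloor n/\{2j(j+1)\}\rfloor$ for $j\ge1$. Estimate $f(x_0)$ by
$$\hat f=\frac{1+\#\{i\in S_0:|X_i-x_0|\le h\}}{2hn_0}.$$
Start from $\hat m_{J+1}=0$, and for $j=J,J-1,\dots,1$ let
$$T_j^{PP'}(x)=(K_h^{PP'}*\hat m_{j+1})(x)+\frac1{n_j\hat f}\sum_{i\in S_j}K_h^{PP'}(x-X_i)\{Y_i-\hat m_{j+1}(X_i)\}, \tag{2.4}$$
$$\hat m_j(x)=\inf_P\,\sup_{P'}\,T_j^{PP'}(x). \tag{2.5}$$
To ensure measurability, $P$ and $P'$ in (2.5) are restricted to roots with rational real and imaginary parts. The proposed estimator is $\hat m(x_0)=\hat m_1(x_0)$.

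Step (2.4) is a residual correction related to twicing (Tukey, 1977) and to augmented inverse probability weighting (Robins, Rotnitzky and Zhao, 1994). Combining pairwise estimators as in (2.5) follows Cai and Low (2004) and Juditsky and Nemirovski (2020).

**Theorem 2.1.** *Assume conditions A1–A4 of the appendix. In brief, $x_0$ is interior, $f$ is positive and Hölder continuous at $x_0$, the conditional $L^q$ norm of $\varepsilon$ is at most $\sigma_q$ for some $q\ge2$, and for some $a\in(0,1)$*
$$\sup_I|m|\le n^{1/a},\qquad h\ge n^{-1+a},\qquad \ell h\le n^{-a},\qquad \log(2+\Omega)\le\ell^{1-a}.$$
*Then, for all sufficiently large $n$,*
$$\left\{E|\hat m(x_0)-m(x_0)|^q\right\}^{1/q}\le C\left\{h^k\Lambda(m)+\frac{\sigma_q}{\sqrt{nhf(x_0)}}\right\}. \tag{2.6}$$
*The constant $C$ depends only on $k,r,\theta,q,a$. The required sample size depends only on these and on the constants in A1–A2. In particular, if $h\asymp n^{-1/(2k+1)}$, then uniformly over such $m$ with $\Lambda(m)\le L$,*
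$$\operatorname{Bias}\{\hat m(x_0)\}=O(h^k),\qquad \operatorname{Var}\{\hat m(x_0)\}=O\{1/(nh)\}.$$

The moments here are unconditional moments of the estimator itself, and $m(x_0)$ may be zero. Suppose that $k=4$, $\Omega\to\infty$ and $m$ is a fixed $C^4$ function. Then $\Lambda(m)$ is asymptotically no larger than either $|m^{(4)}(x_0)|$ or Yao's coefficient in (1.2). If $m(x_0)\neq0$, the choice $p(z)=z^4-m^{(4)}(x_0)/m(x_0)$ even gives $\Lambda(m)\to0$. The main content of (2.6), however, is its uniformity: no derivative of $m$ needs to be bounded.

The logarithm is avoided because nonreal roots of a real polynomial come in conjugate pairs. A pair at frequency $\omega$ is $2\omega$ apart, and this separation reduces the bias enough to allow a longer filter. The longer filter then reduces the noise by more than the search over frequencies of that size increases it.

The bound (2.6) can be combined with explicit constants for smooth functions. Let $k=4$, and rescale the fourth-order kernel of Gasser, Müller and Mammitzsch (1985) as
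$$K^\circ(u)=\frac{15}{32b_0}\left\{3-10(u/b_0)^2+7(u/b_0)^4\right\}1\{|u|\le b_0\},\qquad b_0=504^{1/4}.$$
Put $j_0=\lceil J/2\rceil$. Let $T^\circ$ be the statistic (2.4) at $x_0$, computed with kernel $K^\circ$, pilot $\hat m_{j_0}$, and all observations outside $S_0,S_{j_0},\dots,S_J$. As in the limited translation rule of Efron and Morris (1971), define for $t\ge1$
$$\tilde m_t(x_0)=\operatorname{median}\left\{\hat m(x_0)-\frac t{\sqrt{nh}},\;T^\circ,\;\hat m(x_0)+\frac t{\sqrt{nh}}\right\}. \tag{2.7}$$

**Theorem 2.2.** *Let $k=4$ and assume A1–A4. Then $\tilde m_t(x_0)$ satisfies (2.6) with $t/\sqrt{nh}$ added to the right side. Suppose in addition that $q>2$ and $h\asymp n^{-1/9}$, and that the model is fixed, with $m\in C^4$ near $x_0$ and $\sigma^2(\cdot)$ continuous at $x_0$. Then*
$$\limsup_{n\to\infty}\left|h^{-4}\operatorname{Bias}\{\tilde m_t(x_0)\}+m^{(4)}(x_0)\right|\le C't^{1-q/2},$$
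$$\limsup_{n\to\infty}\left|nh\operatorname{Var}\{\tilde m_t(x_0)\}-\frac{5}{4b_0}\frac{\sigma^2(x_0)}{f(x_0)}\right|\le C't^{1-q/2},$$
*where $5/(4b_0)\approx0.2638$ and $C'$ does not depend on $t$.*

The fourth derivative enters this bias with the same coefficient as in Yao's formula, and derivatives of $f$ do not enter. If $\sigma^2(x_0)>0$ and $t$ is large, the variance constant is below his $0.2875$. The value $0.2638$ belongs to a classical kernel. What is new is that one estimator approaches it while keeping the uniform bound (2.6).

**Bandwidth selection.** If $\theta=0$ and $\Lambda(m)\le L$, the right side of (2.6) is balanced by $h=[\sigma_q^2/\{nf(x_0)L^2\}]^{1/(2k+1)}$. The mean squared error is then $O(n^{-2k/(2k+1)})$. Take $\ell$ to be the largest power of two not exceeding $n^{-a}/h$. Given $\epsilon>0$, a small enough $a$ then permits
$$\Omega=\exp\left(n^{1/(2k+1)-\epsilon}\right). \tag{2.8}$$

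**Computational issue.** The optimization (2.5) is not convex. We do not claim an efficient algorithm for it.

**Boundary properties.** Let $x_0$ be the left endpoint of the support. Replace each $I_j$ by its right half and $2hn_0$ in $\hat f$ by $hn_0$, and admit in $\mathcal P$ only roots with $\operatorname{Re}\lambda\ge0$. Theorem 2.1 then holds unchanged. This still covers ordinary smooth functions and undamped oscillations.

Some restriction on the roots is necessary at a boundary. For Gaussian errors and bounded $f$, the functions $\pm e^{-n(x-x_0)}$ give samples at bounded Kullback–Leibler divergence, although their values at $x_0$ differ by 2.

## 3 Efficiency study

We now examine how far Theorem 2.1 could be improved. Let $X$ be uniform on $[x_0-1,x_0+1]$, and let $\varepsilon\sim N(0,\sigma^2)$ be independent of $X$. Put $h=n^{-1/(2k+1)}$. Let $\mathcal M_\theta$ be the class of functions with $|m|\le1$ and $\Lambda(m)\le L$, where (2.1) is now computed on the whole interval. We allow $\theta=1/2$ in this definition.

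**Theorem 3.1.** *In this model let $k\ge2$, $L>0$ and $\Omega\ge\pi$. There is a constant $c=c(k,L,\sigma)>0$ such that the following hold for large $n$.*

*(a) Every linear smoother has maximal mean squared error over $\mathcal M_0$ at least*
$$\left\{1+\frac{n}{2\sigma^2\lfloor\Omega/\pi\rfloor}\right\}^{-1}.$$

*(b) Every estimator has maximal mean squared error over $\mathcal M_0$ at least*
$$c\max\left\{n^{-2k/(2k+1)},\;\frac{\min(\log\Omega,\sqrt n)}{n}\right\}.$$

*(c) If $k$ is even and $\Omega\ge n$, every estimator has maximal mean squared error over $\mathcal M_{1/2}$ at least*
$$c\,n^{-2k/(2k+1)}(\log n)^{k/(k+1)}.$$

The first term in (b) is the classical bound of Stone (1980). It shows that $\hat m(x_0)$ has the minimax rate whenever $\theta<1/2$ and $\Omega$ is at most (2.8). The second term shows that the exponent $1/(2k+1)$ in (2.8) cannot be increased. Part (c) shows that, for even $k$, the condition $\theta<1/2$ is exactly what removes the logarithm.

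**Example:** Take $k=4$ and $r=2$. The class $\mathcal M_0$ contains every function
$$m(x)=s(x)+b\sin(\omega x+\phi),\qquad |s|\le\tfrac12,\quad|s^{(4)}|\le L,\quad|b|\le\tfrac12,\quad0\le\omega\le\Omega.$$
Table 1 lists the consequences of Theorems 2.1 and 3.1 for this class.

Table 1: Order of the maximal mean squared error over $\mathcal M_0$ when $k=4$

| $\Omega$ | Lower bound, linear smoothers | Lower bound, all estimators | Upper bound, $\hat m(x_0)$ |
|---|---|---|---|
| $n^{1/9}$ | $n^{-8/9}$ | $n^{-8/9}$ | $n^{-8/9}$ |
| $n^{1/2}$ | $n^{-1/2}$ | $n^{-8/9}$ | $n^{-8/9}$ |
| $n$ | $1$ | $n^{-8/9}$ | $n^{-8/9}$ |
| $\exp(n^{1/10})$ | $1$ | $n^{-8/9}$ | $n^{-8/9}$ |
| $\exp(n^{1/4})$ | $1$ | $n^{-3/4}$ | not covered |

## 4 Discussion

The results above are asymptotic, and we have not optimized the constant in (2.6). They do not replace the results of Goldenshluger and Nemirovski (1997) and their successors, which also cover complex operators, adapt the bandwidth, and lead to convex programs. It would be useful to have a tractable estimator satisfying (2.6) and a data-driven choice of $h$. Several predictors are another open case, because the separation of conjugate roots used in Lemma 5.1 is a one-dimensional argument.

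## 5 Appendix: Proofs

We use the following conditions. Throughout, $f_0=f(x_0)$.

(A1) In a neighbourhood of $x_0$, the variable $X$ has a density $f$ with $f_0>0$ and $|f(x)-f_0|\le C_f|x-x_0|^\alpha$, for some $\alpha>0$.

(A2) For $x\in I$, $E(\varepsilon\mid X=x)=0$ and $E(|\varepsilon|^q\mid X=x)\le\sigma_q^q$, where $q\ge2$ and $\sigma_q>0$ are fixed.

(A3) For a fixed $a\in(0,1)$, $\sup_I|m|\le n^{1/a}$.

(A4) With the same $a$, $h\ge n^{-1+a}$, $\ell h\le n^{-a}$ and $\log(2+\Omega)\le\ell^{1-a}$.

**Lemma 5.1.** *Let $m=\sum_i m_i$ be a decomposition as in (2.1), and let $P=(p_1,\dots,p_r)\in\mathcal P^r$. For every $P'\in\mathcal P^r$ and $x\in I_J$,*
$$|(K_h^{PP'}*m)(x)-m(x)|\le2^M3^kh^k\sum_{i=1}^r\frac{\|p_i(D)m_i\|_{L^\infty(I)}}{w(p_i)}.$$

*Proof.* Write $H=H(z)$ and
$$G_z(u)=\operatorname{sgn}(u)(1-|u|/H)e^{zu}1\{u\in E_z\}.$$
This function jumps by $+1$ at zero and vanishes at the other end of $E_z$. Hence, in the sense of distributions,
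$$(D-z)G_z=\delta_0-\psi_z. \tag{5.1}$$
Moreover,
$$\|\psi_z\|_1\le1,\qquad\|G_z\|_1\le\min\{H/2,\;1/|\operatorname{Re}z|\}.$$
By (2.2), $H\le2(1+|z|)^{1-2\theta}$, and $H\le2$ when $|z|\le1$. For real $z$ it follows that
$$\|G_z\|_1\le2(1+|z|)^{-1}\le2(1+|z|)^{-\theta}.$$

For nonreal $z$, let $F=G_z*G_{\bar z}$. Subtracting $(D-z)F$ from $(D-\bar z)F$ and using (5.1) gives
$$(z-\bar z)F=G_z*(\delta_0-\psi_{\bar z})-(\delta_0-\psi_z)*G_{\bar z}.$$
Thus $|\operatorname{Im}z|\,\|F\|_1\le H$. Also $|\operatorname{Re}z|\,\|F\|_1\le H/2$, and $\|F\|_1\le H/2$ when $|z|\le1$. Together these give
$$\|F\|_1\le\frac{3H}{1+|z|}\le6(1+|z|)^{-2\theta}.$$

For $p\in\mathcal P$, let $G_p$ be the convolution of the functions $G_{h\lambda}$ over the roots $\lambda$ of $p$. Grouping the nonreal roots in conjugate pairs, we obtain $\|G_p\|_1\le3^k/w(p)$.

Now put $g_i(u)=m_i(hu)$. By (5.1), convolving $g_i$ with the $k$ factors $\delta_0-\psi_{h\lambda}$ that belong to $p_i$ gives the convolution of $G_{p_i}$ with $h^k\{p_i(D)m_i\}(h\,\cdot)$. The other $M-k$ factors of $R_P*R_{P'}$ each have total variation at most 2. Only points within $M\ell h$ of $x$ are involved, and these lie in $I$. Summing over $i$ proves the lemma. ∎

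The next lemma is an inequality of the type of Salem and Zygmund (1954).

**Lemma 5.2.** *Let $\eta_i$ be independent random signs, and let $\xi_i\in\mathbb R$ and $s_i\in[0,1]$ be fixed. For $q\ge2$ and $R\ge0$,*
$$\Big\|\sup_{|z|\le R,\ \operatorname{Re}z\le0}\Big|\sum_i\eta_i\xi_ie^{zs_i}\Big|\,\Big\|_q\le C_q\Big\{\log(2+R)\sum_i\xi_i^2\Big\}^{1/2}.$$

*Proof.* Denote the sum by $F(z)$, and put $q'=q+\log(2+R)$. Since $|F|^{q'}$ is subharmonic, its value at a point is at most its average over the unit disc centred there. The supremum of $|F|^{q'}$ over the stated set is therefore at most $\pi^{-1}\int_A|F|^{q'}$, where $A=\{|z|\le R+1,\ \operatorname{Re}z\le1\}$.

On $A$ we have $|e^{zs_i}|\le e$, so Khintchine's inequality gives $\|F(z)\|_{q'}\le C(q'\sum_i\xi_i^2)^{1/2}$. The area of $A$ is at most $\pi(R+1)^2$, and $(R+1)^{2/q'}\le e^2$. The claim follows because $q\le q'$. ∎

**Proof of Theorem 2.1:**

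Assume that $\Lambda=\Lambda(m)$ is finite and that $n$ is large. The letter $C$ denotes constants depending only on $k,r,\theta,q,a$, while $c>0$ may also depend on $\alpha$. The interval $I$ has length $O(n^{-a}\log n)$, so $f\le2f_0$ on $I$.

Until the last step we condition on $S_0$, and $\|\cdot\|_q$ denotes the conditional norm. Put
$$e_j=\sup_{x\in I_j}\|\hat m_j(x)-m(x)\|_q,\qquad\tau=\sup_I|f/\hat f-1|.$$
By A3, $e_{J+1}\le n^{1/a}$.

*Step 1: reduction to the kernels containing a good operator.* Fix $1\le j\le J$ and $x\in I_j$. For any $P^*$ admitted in (2.5),
$$\inf_PT_j^{PP^*}(x)\le\hat m_j(x)\le\sup_{P'}T_j^{P^*P'}(x).$$
Since $T_j^{PP'}$ is symmetric in $P$ and $P'$,
$$|\hat m_j(x)-m(x)|\le\sup_{P'}|T_j^{P^*P'}(x)-m(x)|. \tag{5.2}$$

Write $\Delta=m-\hat m_{j+1}$ and $\xi_i=\varepsilon_i+\Delta(X_i)$. The function $\Delta$ is independent of $S_j$. On $I_{j+1}/h$ define two signed measures: $\zeta_1$ has density $\Delta(hu)\{f(hu)/\hat f-1\}$, and
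$$\zeta_2=\frac1{n_jh\hat f}\sum_{i\in S_j}\left\{\xi_i\delta_{X_i/h}-E(\xi_i\delta_{X_i/h}\mid\Delta)\right\}.$$
For $K=K^{PP'}$, formula (2.4) becomes
$$T_j^{PP'}(x)-m(x)=\{(K_h*m)(x)-m(x)\}+(K*\zeta_1)(x/h)+(K*\zeta_2)(x/h). \tag{5.3}$$

For a fixed decomposition, the sum in (2.1) is continuous in the roots. Restricting to rational roots therefore does not change $\Lambda$. By Lemma 5.1, we can choose a nonrandom $P^*$ for which the first term of (5.3) is at most $Ch^k\Lambda$ in absolute value, up to an arbitrarily small amount, for all $P'$.

*Step 2: a bound valid for all the kernels.* List the $M$ scaled roots $z_i=h\lambda_i$ of $P$ and $P'$ in decreasing order of modulus. Telescoping (2.3) gives
$$K^{PP'}=\sum_{i=1}^M\psi_{z_i}*\mu_i,\qquad\mu_i=(\delta_0-\psi_{z_{i+1}})*\dots*(\delta_0-\psi_{z_M}),$$
with $\mu_M=\delta_0$. Let $H$ and $H'$ run through $1,2,4,\dots,\ell$, and define the positive measure
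$$\nu_H=\Big(\delta_0+\sum_{H'\le H}\frac1{H'}1_{[-H',H']}\Big)^{*(M-1)}.$$
Its mass is $(3+2\log_2H)^{M-1}$, and it is supported in $[-(M-1)\ell,(M-1)\ell]$.

Since $H(z)$ is nondecreasing in $|z|$, we have $|\mu_i|\le\nu_{H(z_i)}$. Hence, for either measure $\zeta$,
$$\sup_{P,P'}|(K^{PP'}*\zeta)(u)|\le M\sum_H\int\sup_{z\in Z_H}|(\psi_z*\zeta)(u-v)|\,\nu_H(dv), \tag{5.4}$$
where $Z_H=\{z:|z|\le h\Omega,\ H(z)=H\}$. For $u=x/h$, only points of $I_{j+1}/h$ contribute to the right side.

For $\zeta_1$, use $|\psi_z|\le H^{-1}1_{[-H,H]}$, Minkowski's inequality and $\ell\le n$. This gives
$$\Big\|\sup_{P,P'}|(K^{PP'}*\zeta_1)(x/h)|\Big\|_q\le C(\log n)^M\tau\,e_{j+1}. \tag{5.5}$$

*Step 3: the stochastic term.* For $z\in Z_H$ we have $|z|H\le\rho_H$, where
$$\rho_H=H^{1+1/(1-2\theta)}\quad(H<\ell),\qquad\rho_\ell=\Omega.$$
Fix a point $u'=x/h-v$ with $v$ in the support of $\nu_H$. Treat the two possible intervals $E_z$ separately. In each case apply the symmetrization inequality conditionally on $\Delta$, and then Lemma 5.2 with $s_i=|u'-X_i/h|/H$. We obtain
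$$\Big\|\sup_{z\in Z_H}|(\psi_z*\zeta_2)(u')|\Big\|_q\le\frac{C\sqrt{\log(2+\rho_H)}}{n_jhH\hat f}\,\Big\|\sum_{i\in S_j}\xi_i^2\,1\{|u'-X_i/h|\le H\}\Big\|_{q/2}^{1/2}.$$

Given the design points of $S_j$, each $\xi_i$ in the last sum has $L^q$ norm at most $\sigma_q+e_{j+1}$. The number of terms is binomial with mean at most $4n_jhHf_0$, and this bound exceeds 1 by A4. The $L^{q/2}$ norm of that number is thus at most $Cn_jhHf_0$. By Minkowski's inequality,
$$\Big\|\sup_{z\in Z_H}|(\psi_z*\zeta_2)(u')|\Big\|_q\le C\,\frac{f_0}{\hat f}\,\frac{\sigma_q+e_{j+1}}{\sqrt{n_jhf_0}}\left\{\frac{\log(2+\rho_H)}H\right\}^{1/2}.$$

The essential point is that
$$\sum_H(3+2\log_2H)^{M-1}\left\{\frac{\log(2+\rho_H)}H\right\}^{1/2}\le C. \tag{5.6}$$
Indeed, the terms with $H<\ell$ belong to a convergent series over the powers of two. By A4, the last term is at most $(3+2\log_2\ell)^{M-1}\ell^{-a/2}$, which is bounded.

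Combining (5.2)–(5.6) yields
$$e_j\le Ch^k\Lambda+C\,\frac{f_0}{\hat f}\,\frac{\sigma_q+e_{j+1}}{\sqrt{n_jhf_0}}+C(\log n)^M\tau\,e_{j+1}. \tag{5.7}$$

*Step 4: solving the recursion.* The count in $\hat f$ is binomial with mean $2n_0hf_0\{1+O(h^\alpha)\}$, which is at least of order $n^a/\log n$. By Chernoff's bound and A1, there is an event $\mathcal E$, determined by $S_0$, with probability at least $1-\exp(-n^{a/3})$, on which $\tau\le n^{-c}$.

We have $n_j\ge n/(8j^2)$ and $nh\ge n^a$. On $\mathcal E$, after decreasing $c$, (5.7) therefore gives
$$e_j\le Ch^k\Lambda+\frac{Cj\sigma_q}{\sqrt{nhf_0}}+n^{-c}e_{j+1}.$$
Iterating up to the index $J+1$ leaves a remainder of at most $n^{1/a-c(J+1-j)}$. For $j\le j_0$ this is smaller than any fixed power of $1/n$. Thus, on $\mathcal E$,
$$e_j\le C\left\{h^k\Lambda+\frac{j\sigma_q}{\sqrt{nhf_0}}\right\},\qquad1\le j\le j_0. \tag{5.8}$$

Outside $\mathcal E$ we still have $\hat f\ge1/n$. Then (5.7) gives $e_j\le Ch^k\Lambda+n^2(\sigma_q+e_{j+1})$, and so
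$$e_j\le n^{3J}\left(h^k\Lambda+\sigma_q+n^{1/a}\right). \tag{5.9}$$
The factor $n^{3J+1/a}=\exp\{O(\log^2n)\}$ is negligible after multiplication by $\Pr(\mathcal E^c)^{1/q}\le\exp(-n^{a/3}/q)$. Taking $j=1$ and averaging over $S_0$ proves (2.6). The statements about bias and variance follow because $q\ge2$.

In the boundary version, every $E_z$ is of the form $[-H,0]$. Replace $[-H,H]$ and $[-H',H']$ above by their left halves, and restrict $Z_H$ to $\operatorname{Re}z\ge0$. Then only points to the right of $x$ are used, and the same proof applies. ∎

**Proof of Theorem 2.2:**

Put $v_n=(nh)^{-1/2}$. The first assertion follows from $|\tilde m_t(x_0)-\hat m(x_0)|\le tv_n$.

Under the additional assumptions, $h^4\asymp v_n$ and $\Lambda(m)\le\sup_I|m^{(4)}|=O(1)$. The statistic $T^\circ$ uses $n'=n\{1-O(1/J)\}$ observations, which are independent of $\hat f$ and $\hat m_{j_0}$. The support of $K_h^\circ(x_0-\cdot)$ lies in $I_{j_0}$.

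Apply decomposition (5.3) to $T^\circ$. On $\mathcal E$, (5.8) gives $e_{j_0}=O(v_n\log n)$. The $\zeta_1$ term therefore has $L^q$ norm $O(n^{-c}v_n\log n)$. Symmetrization and Khintchine's inequality, as in Step 3, show that the part of the $\zeta_2$ term containing $\Delta$ has norm $O(v_ne_{j_0})$, and that the part containing the errors has norm $O(v_n)$. Replacing $\hat f$ by $f_0$ in the latter changes it by $O(n^{-c}v_n)$. The event $\mathcal E^c$ is negligible by (5.9) and $\hat f\ge1/n$. Hence, with unconditional norms from now on,
$$T^\circ=(K_h^\circ*m)(x_0)+\frac1{n'f_0}\sum_iK_h^\circ(x_0-X_i)\varepsilon_i+U_n,\qquad\|U_n\|_q=o(v_n).$$

Direct integration shows that $K^\circ$ has integral 1, vanishing moments of orders 1 to 3, and
$$\int u^4K^\circ(u)\,du=-\frac{b_0^4}{21}=-24,\qquad\int(K^\circ)^2=\frac5{4b_0}.$$
It follows that
$$\operatorname{Bias}(T^\circ)=-h^4m^{(4)}(x_0)+o(h^4),\qquad\operatorname{Var}(T^\circ)=\frac5{4b_0}\frac{\sigma^2(x_0)}{nhf_0}+o(v_n^2),$$
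and that $\|T^\circ-m(x_0)\|_q=O(v_n)$.

By Theorem 2.1, $Z=\{T^\circ-\hat m(x_0)\}/v_n$ is bounded in $L^q$. Since $|\tilde m_t(x_0)-T^\circ|=v_n(|Z|-t)_+$, we get
$$\|\tilde m_t(x_0)-T^\circ\|_2\le v_n\,t^{1-q/2}\,\|Z\|_q^{q/2}.$$
The means of the two estimators differ by at most this amount, and so do their standard deviations. This proves the theorem. ∎

For Theorem 3.1 we use a standard mixture argument; see Tsybakov (2009, Chapter 2) for the method.

**Lemma 5.3.** *In the model of Section 3, let $g_1,\dots,g_N$ be orthogonal in $L^2[x_0-1,x_0+1]$ and supported in $[x_0-d,x_0+d]$, where $d\le1$. Suppose that $|g_j|\le b=g_j(x_0)$ and*
$$b\le\sigma,\qquad2ndb^2\le\sigma^2(1+\log N),\qquad ndb^4\le\sigma^4.$$
*Then every estimator of $m(x_0)$ has mean squared error at least $b^2/(32e)$ at one of the functions $0,g_1,\dots,g_N$.*

*Proof.* Let $Q_j$ be the law of the sample under $g_j$, and let $Q_0$ be its law under the zero function. Put $\mathcal L_j=dQ_j/dQ_0$. Then
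$$E_0(\mathcal L_j\mathcal L_l)=\left[E\exp\{g_j(X)g_l(X)/\sigma^2\}\right]^n.$$
Use $e^y\le1+y+y^2$ for $|y|\le1$. The right side is at most $\exp(ndb^4/\sigma^4)\le e$ when $j\ne l$, and at most $\exp(2ndb^2/\sigma^2)\le eN$ when $j=l$. Thus $\bar Q=N^{-1}\sum_{j\geq 1}Q_j$ satisfies $E_0(d\bar Q/dQ_0)^2\le2e$.

Let $A$ be the event that the estimator is at least $b/2$. If $Q_0(A)\ge1/(8e)$, the bound holds at the zero function. Otherwise the Cauchy–Schwarz inequality gives $\bar Q(A)\le1/2$, and the bound holds at some $g_j$. ∎

**Proof of Theorem 3.1:**

Take $x_0=0$. For (a), let $N=\lfloor\Omega/\pi\rfloor$ and $c_j(x)=\cos(\pi jx)$, $1\le j\le N$. The polynomial $z^{k-2}(z^2+\pi^2j^2)$ annihilates $c_j$, so $c_j\in\mathcal M_0$. Put $\bar c=N^{-1}\sum_jc_j$.

Given the design, the risk of (1.1) averaged over the $c_j$ is, by convexity, at least
$$\Big\{\sum_iW_i\bar c(X_i)-1\Big\}^2+\sigma^2\sum_iW_i^2\;\ge\;\Big\{1+\sigma^{-2}\sum_i\bar c(X_i)^2\Big\}^{-1}.$$
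Since $E\bar c(X)^2=1/(2N)$, Jensen's inequality gives (a).

For (b) and (c), let $\varphi(u)=\cos^{2k}(\pi u/2)1\{|u|\le1\}$, which belongs to $C^k(\mathbb R)$. Let $c_0>0$ be a sufficiently small constant. In each construction below, the amplitude $b$ tends to zero.

The first bound in (b) follows from Lemma 5.3 with $N=1$, $d=h$, $b=c_0h^k$ and $g_1(x)=b\varphi(x/h)$. Here $p(z)=z^k$ shows that $g_1\in\mathcal M_0$. The second bound follows with $N=\lfloor\Omega/\pi\rfloor$, $d=1$, $g_j=bc_j$ and
$$b^2=c_0\sigma^2\min(1+\log N,\sqrt n)/n.$$

For (c), put
$$H=(\log n)^{1/(k+1)},\qquad d=hH,\qquad b=c_0h^kH^{k/2},\qquad N=\lfloor\sqrt n\rfloor,$$
and
$$g_j(x)=b\varphi(x/d)\cos(\omega_jx),\qquad\omega_j=(2k+1)\pi j/d.$$
For large $n$, $1/d\le\omega_j\le n\le\Omega$. On $[-1,1]$, $\varphi^2$ is a trigonometric polynomial of degree $2k$ in $\pi u$, so the $g_j$ are orthogonal.

Let $p(z)=(z^2+\omega_j^2)^{k/2}$. Then
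$$p(D)g_j=\operatorname{Re}\left[e^{i\omega_jx}D^{k/2}(D+2i\omega_j)^{k/2}\{b\varphi(x/d)\}\right].$$
Consequently, with $\theta=1/2$,
$$\|p(D)g_j\|_\infty\le C_kb\,d^{-k/2}\omega_j^{k/2}=C_kc_0(h\omega_j)^{k/2}\le L\,w(p).$$
Thus $g_j\in\mathcal M_{1/2}$. Finally, $ndb^2=c_0^2\log n$ and $ndb^4\to0$, so Lemma 5.3 applies. Since $b^2=c_0^2n^{-2k/(2k+1)}(\log n)^{k/(k+1)}$, part (c) follows. ∎
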